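# On the computational complexities of Quantified Integer Programs with separated big-M coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Quantified Integer Programming (QIP) and Quantified Integer Implication (QII) when the coefficients are polynomials in $k$ symbolic constants $M_1,\ldots,M_k$. The constants are *separated*: each is a positive integer that is sufficiently divisible, given the earlier ones. Under this assumption, every sentence of linear integer arithmetic has a limiting truth value, and that value is computable. Each constant costs one exponential. For fixed $k$, QII is complete for alternating $(k+2)$-fold exponential time with polynomially many alternations. For fixed $k\ge1$, QIP is complete for the corresponding $(k+1)$-fold class. In particular, QIP with one big-M is polynomial-time equivalent to Presburger Arithmetic. If the constants are merely large, then two of them already make Integer Programming undecidable. Finally, we eliminate quantifiers for separated constants by means of integer division. This yields the model complete and NIP linear arithmetics whose existence was asked about by Glivický and Pudlák.

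## 1 Introduction

This paper determines what a big-M costs in quantified integer programming. A Quantified Integer Program (QIP) is a system of linear inequalities preceded by a string of integer quantifiers. A Quantified Integer Implication (QII) has an implication between two systems in place of the single system. Either one describes a game, in which an existential and a universal player assign their variables in order.

Wojciechowski et al. (2016) set out to show that these two languages capture Presburger Arithmetic (**PA**). Their reduction represents a disjunction by a 0/1 variable and an unspecified large coefficient $M$. No integer can play this role when the variables are unbounded. For instance, the true sentence $\forall y\,(y\le0\vee y\ge1)$ becomes a program that requires $y\le M$ for all $y$. Their argument does raise a question: what can be expressed if $M$ is kept as a symbol, and what if there are several such symbols?

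We answer this question for constants $M_1\ll\cdots\ll M_k$, each sufficiently divisible given the earlier ones (Section 3.1). We write QIP$[k]$, QII$[k]$ and **PA**$[k]$ for the resulting decision problems. The universal variables of a QIP are bounded on both sides. The variants PQIP and UQIP bound them on one side and on neither side, respectively.

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. Let $\mathbf{AEXP}_j$ be the class of languages decided by alternating machines in time $\exp_j(n^{O(1)})$ with $n^{O(1)}$ alternations. Unless stated otherwise, completeness refers to polynomial-time many-one reductions. **PA** is $\mathbf{AEXP}_2$-complete (Berman, 1980), so we also call such problems **PA-complete**.

Our results are the following.

1. For every $k$, each sentence of **PA**$[k]$ has a computable limiting truth value (Theorem 4.1).
2. For fixed $k$, QII$[k]$ and **PA**$[k]$ are $\mathbf{AEXP}_{k+2}$**-complete** (Theorem 5.1).
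3. For fixed $k\ge1$, QIP$[k]$, PQIP$[k]$ and UQIP$[k]$ are $\mathbf{AEXP}_{k+1}$**-complete** (Theorem 6.1). Thus disjunction is worth exactly one big-M. When $k$ is part of the input, all five problems are **Tower-complete** under elementary reductions.
4. If divisibility is dropped, feasibility of integer programs with two big-Ms is undecidable (Theorem 7.1).
5. For separated constants, **PA**$[k]$ eliminates quantifiers once integer division by polynomials is allowed. Its limiting theory is model complete and NIP (Theorem 8.1 and Corollary 8.1).

Section 2 reviews earlier work, and Section 3 gives definitions and tools. Section 4 shows how to remove a big-M. Sections 5 and 6 classify QII and QIP. Section 7 treats constants that are only large, Section 8 treats quantifier elimination, and Section 9 concludes.

## 2 Motivation and Related Work

Modelers use large constants to switch constraints off, to rank objectives and to separate time scales. Divisibility is also familiar in real-time scheduling, where a major cycle is a multiple of the minor ones. In such a model one wants the answer for all suitable values of the constants, without having to know in advance which values are suitable.

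With ordinary integer coefficients, Chistikov and Haase (2017) showed that unbounded QIPs of fixed alternation depth are complete for the corresponding level of the polynomial hierarchy.

One symbolic constant gives *one-parametric Presburger Arithmetic*. Bogart et al. (2017) proved that truth is eventually periodic in the parameter. They combined the bounded quantifiers of Goodrick (2018) with the digit method of Chen et al. (2012). Mansutti and Starchak (2025) proved quantifier elimination and placed existential satisfiability in **NP**. They observed that the full theory appears to be elementary, but did not classify it.

The known results for two parameters are negative. Glivický and Pudlák (2017) built a model with two scalars in which multiplication is definable on an infinite initial segment. They asked whether any model with two or more mutually undefinable scalars is model complete or NIP. Bogart et al. (2019) showed that, unless $\mathbf P=\mathbf{NP}$, no expansion of the two-parameter language by polynomial-time predicates eliminates quantifiers. We know of no earlier decidability result for the ordered theory with several algebraically independent parameters.

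Several of our tools are borrowed:

- Lemma 3.1 is a form of block elimination (Reddy and Loveland, 1978; Weispfenning, 1990). Like Haase et al. (2024), it uses integer points that lie near a vertex.
- Lemma 3.3 is a quantitative version of bounds in (Goodrick, 2018; Bogart et al., 2019).
- Section 4 uses the digit method.
- Section 5 uses Gödel's $\beta$-function and the multiplication formulas of Fischer and Rabin (1974).

Two further ideas produce the hierarchy. First, the period of a sentence in $M_k$ does not depend on the carries of the digit method. It therefore divides a *polynomial* in the earlier constants, and that polynomial can be substituted for $M_k$. Second, each big-M can serve as the modulus parameter of a $\beta$-function, which raises the range of definable multiplication by one exponential.

## 3 Big-M Programs

### 3.1 Definitions

Let $R_k=\mathbb Z[M_1,\ldots,M_k]$, $\mathbf M=(M_1,\ldots,M_k)$ and $\mathbf M'=(M_1,\ldots,M_{k-1})$. By convention $M_0=2$. Polynomials are written as sums of monomials, with binary coefficients and unary exponents. An unmarked norm is the maximum norm.

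A formula of **PA**$[k]$ is a first-order formula whose atoms are inequalities $\sum_i a_ix_i\le b$ with $a_i,b\in R_k$. Variables range over $\mathbb Z$, and the $M_j$ are never quantified. An instance of QII$[k]$ is a sentence
$$Q_1x_1\ldots Q_nx_n\quad[\mathbf C\mathbf x\le\mathbf d\rightarrow\mathbf A\mathbf x\le\mathbf b].\tag{1}$$
An instance of QIP$[k]$, PQIP$[k]$ or UQIP$[k]$ is a sentence
$$Q_1x_1\ldots Q_nx_n\quad\mathbf A\mathbf x\le\mathbf b,\tag{2}$$
in which each universal variable ranges over a nonempty bounded interval, a half-line or $\mathbb Z$, respectively. Endpoints lie in $R_k$. We read (2) as the instance of (1) whose antecedent lists these ranges.

A property $P$ of $\mathbf M$ is true *almost everywhere* (a.e.) if
$$\exists d_1\ge1\ \ \forall M_1\in d_1\mathbb Z_{>0}\ \ \ldots\ \ \exists d_k\ge1\ \ \forall M_k\in d_k\mathbb Z_{>0}\quad P(\mathbf M).\tag{3}$$
This is the precise meaning of "separated". A sentence *holds* if it is true a.e. The decision problems ask whether a given sentence holds.

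Finitely many properties that are true a.e. are true together a.e., because we can multiply their $d_j$. For any function $g$ with positive integer values, $M_j$ is a.e. a multiple of $g(M_1,\ldots,M_{j-1})$. Hence $2\le M_1\le\cdots\le M_k$ a.e., and every nonzero polynomial has a constant nonzero sign a.e.

*Example (1):* The sentence $\exists x\ (M_1+1)x=M_2$ holds. If the constants were only required to be large, it would have no limiting truth value.

The *height* of a polynomial $p$ is the least integer $s\ge1$ such that $\deg p\le s$ and the absolute values of its coefficients sum to at most $2^s$. Height is subadditive under products. If $W\ge\max(2,M_1,\ldots,M_k)$, then $|p(\mathbf M)|\le W^{2s}$.

### 3.2 Blocks of quantifiers

We use two theorems of Cook et al. (1986), with zero objective function. Let $\mathbf A$ be an integer matrix with $g$ columns whose subdeterminants are at most $\Delta$ in absolute value. Suppose that $\mathbf A\mathbf z\le\mathbf b$ has an integer solution.

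- *Proximity:* every real solution is within distance $g\Delta$ of an integer solution.
- *Sensitivity:* every integer solution of $\mathbf A\mathbf z\le\mathbf b'$ is within distance $g\Delta(\|\mathbf b-\mathbf b'\|+2)$ of an integer solution of $\mathbf A\mathbf z\le\mathbf b$.

Consider integer tuples $\mathbf u=(N,\mathbf x)$, in which the coordinate $N$ is never quantified. A *frame* is a quadruple $f=(C,H,T,m)$. Here $C=-C$ is a finite set of integers containing $0$ and $1$, and $H,T,m$ are positive integers with $H\ge\max(2,\max C)$. The *forms* of $f$ are
$$cN+\textstyle\sum_i a_ix_i\qquad\text{with } a_i\in C,\ c\in\mathbb Z,\ |c|\le H.$$
Note that $c$ need not belong to $C$. We write $\mathbf u\sim_f\mathbf u'$ if $\mathbf u\equiv\mathbf u'\pmod m$ and every form takes the same value at both tuples after truncation to $[-T,T]$.

Fix a block length $v\ge1$. Let $C^+$ be the set of determinants of order at most $v+1$ with entries in $C$. Let $\Lambda$ be a positive common multiple of the nonzero elements of $C^+$. Define
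$$H^+=((v+1)H)^{v+1},\qquad T^+=(H^+)^4(T+m),\qquad f^+=(C^+,H^+,T^+,m\Lambda).$$
The relation $\sim_{f^+}$ refines $\sim_f$.

**Lemma 3.1** *Let $\mathbf u\sim_{f^+}\mathbf u'$. For every integer vector $\mathbf y$ of length at most $v$, there is an integer vector $\mathbf y'$ with $(\mathbf u,\mathbf y)\sim_f(\mathbf u',\mathbf y')$ and $\|\mathbf y'\|\le H^+\|\mathbf u'\|_1+T^+$.*

**Proof:** For each form $\ell$ of $f$, record its truncated value at $(\mathbf u,\mathbf y)$. This is done by $\ell\ge T$, by $\ell\le-T$, or by two inequalities that fix $\ell$. We obtain a system $\mathbf B\mathbf u+\mathbf A\mathbf z\le\mathbf h$ with $\|\mathbf h\|\le T$, solved by $\mathbf z=\mathbf y$.

The coordinates of $\mathbf z$ are forms, so $\mathbf A$ has full column rank. Hence the solution set has a vertex $\mathbf z_0=\mathbf A_I^{-1}(\mathbf h_I-\mathbf B_I\mathbf u)$, for some set $I$ of rows. Substitute $\mathbf z=\mathbf y+m\mathbf w$, divide by $m$, and apply proximity to $\mathbf w$. This gives a solution $\mathbf y^*\equiv\mathbf y\pmod m$ with $\|\mathbf y^*-\mathbf z_0\|\le mvH^+$. In particular, $(\mathbf u,\mathbf y^*)\sim_f(\mathbf u,\mathbf y)$.

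Put $\delta=|\det\mathbf A_I|$, $\mathbf G=-\mathbf A_I^{-1}\mathbf B_I$ and $\mathbf e=\mathbf y^*-\mathbf G\mathbf u$. Then $\delta\in C^+$. By Cramer's rule, $\delta\mathbf G$ is integral with entries bounded by $H^+$, and $\|\mathbf e\|\le vH^+(T+m)$. Define
$$\mathbf y'=\mathbf G\mathbf u'+\mathbf e=\mathbf y^*+\mathbf G(\mathbf u'-\mathbf u).$$
This vector satisfies the size bound. Since $m\delta$ divides $\mathbf u'-\mathbf u$, it is integral and congruent to $\mathbf y$ modulo $m$.

Let $\ell=\mathbf p\mathbf u+\mathbf q\mathbf z$ be a form of $f$, and put $\hat\ell(\mathbf u)=\delta(\mathbf p+\mathbf q\mathbf G)\mathbf u$. Up to sign, the $j$th coefficient of $\hat\ell$ is the determinant of $\mathbf A_I$ bordered by the $j$th column of $\mathbf B_I$ and the row $(\mathbf q,p_j)$. So $\hat\ell$ is a form of $f^+$. We have
$$\ell(\mathbf u,\mathbf y^*)=\hat\ell(\mathbf u)/\delta+\mathbf q\mathbf e,\qquad\ell(\mathbf u',\mathbf y')=\hat\ell(\mathbf u')/\delta+\mathbf q\mathbf e,$$
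where $|\mathbf q\mathbf e|\le(H^+)^2(T+m)$. If $\hat\ell(\mathbf u)=\hat\ell(\mathbf u')$, the two values agree. Otherwise $\hat\ell(\mathbf u)$ and $\hat\ell(\mathbf u')$ are both at least $T^+$ or both at most $-T^+$. Since $T^+/\delta\ge T+|\mathbf q\mathbf e|$, the two values then have the same truncation. □

Now fix $a\ge1$. Let $f_0=(C,H,H+1,1)$ and $f_{j+1}=f_j^+$ for $j<a$, and write $f_j=(C_j,H_j,T_j,m_j)$. At every step we use the same $\Lambda$, a positive common multiple of the nonzero elements of $C_a$. Put
$$r=(v+1)^{2a},\qquad K=(H^{5r}\Lambda)^a.$$

**Lemma 3.2** *Suppose that every atom of a Presburger formula is $\ell\le b$, where $\ell$ is a form of $f_0$ and $|b|\le H$. If blocks of at most $v$ like quantifiers are nested to depth $j\le a$, then the formula is $\sim_{f_j}$-invariant. Moreover, $|C_a|\le|C|^r$, $H_a\le H^r$, $\max(H_a,T_a)\le K$, and $m_a$ divides $K$.*

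**Proof:** The atoms are $\sim_{f_0}$-invariant, Boolean operations preserve invariance, and Lemma 3.1 handles one block. Padding with an identity matrix shows that $|C^+|\le|C|^{(v+1)^2}$. Also $H^+\le H^{(v+1)^2}$. Finally, $m_j=\Lambda^j$, and induction gives $T_j\le(H^{5r}\Lambda)^j$ for $j\ge1$. □

This construction can be carried out *symbolically*. Start with a set $C$ of polynomials and a polynomial $H$ whose values form a frame a.e. Form the determinants in the polynomial ring, and let $\Lambda$ be the product of the squares of the nonzero elements of $C_a$. Determinants commute with evaluation, so both lemmas apply a.e., and $H_j,T_j,m_j,K$ are polynomials. If the elements of $C$ have height at most $s$, then those of $C_a$ have height at most $rs$, and $\Lambda$ has height at most $2rs|C|^r$.

### 3.3 Growth of the moves

Take a prenex formula with integer coefficients and variables $x_1,\ldots,x_n$, listing the free variables first. It has *growth* $\Gamma\ge1$ if the following is true for every quantified $x_i$ and every $B\ge1$. Whenever the earlier variables have absolute value at most $B$, and the quantifier of $x_i$ has a witness (for $\exists$) or a counterexample (for $\forall$), it has one of absolute value at most $\Gamma B$.

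Suppose that $B_0=1$ and $B_i\ge\Gamma B_{i-1}$. Then every variable can be restricted to $|x_i|\le B_i$ without changing truth on these ranges. This follows by induction from the innermost quantifier.

A prenex formula of **PA**$[k]$ has *exponent* $D$ if, for every $\mathbf M$ and every integer $W\ge\max(2,M_1,\ldots,M_k)$, its evaluation at $\mathbf M$ has growth $W^D-1$. From now on, $n\ge2$ bounds the numbers of variables and atoms of a formula, and $s$ bounds the heights of its polynomials.

**Lemma 3.3** *There is an absolute constant $c$ such that every prenex formula has exponent $s\cdot\exp_2(cn)$.*

**Proof:** Fix $\mathbf M$. Use Lemma 3.2 with $N=0$, $v=1$, $a=n$ and $H=W^{2s}$. Let $C$ consist of $0$, $\pm1$ and the coefficients with both signs, so that $|C|\le2n^2+3$. Let $\Lambda\le H^{r|C|^r}$ be the product of the positive elements of $C_a$. Lemma 3.1 with $\mathbf u'=\mathbf u$ gives growth $nK$. The bound follows because $r=4^n$. □

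## 4 Removing a Big-M

Let $\varphi$ be a prenex formula of **PA**$[k]$ with exponent $D$, where $k\ge1$. Write $\varphi_N$ for the result of substituting $N$ for $M_k$.

The integers with $|x_i|<N^{iD}$ are exactly the sums $\sum_{t<iD}d_{it}N^t$ with $|d_{it}|<N$. A *digit vector in base $N$* is a list $\mathbf d$ of such digits for the free variables. We write $\mathrm{val}_N(\mathbf d)$ for the tuple that it represents.

**Lemma 4.1** *One can compute a symbolic frame $f=(C,H,T,m)$ over $R_{k-1}$ and a polynomial $Q\in R_{k-1}$ of height at most*
$$2^{(nsD)^{O(n)}}\tag{4}$$
*with the following properties for almost every $\mathbf M'$.*

1. *$Q$ is a multiple of $m$, and $Q\ge\max(T,M_{k-1})$.*
2. *Let $\mathbf d,\mathbf d'$ be digit vectors in bases $N,N'\ge M_{k-1}$, with $(N,\mathbf d)\sim_f(N',\mathbf d')$. Then $\varphi_N(\mathrm{val}_N\mathbf d)$ and $\varphi_{N'}(\mathrm{val}_{N'}\mathbf d')$ have the same truth value.*

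*The running time is at most the $O(k)$th power of (4).*

**Proof:** Fix $\mathbf M'$ with $2\le M_1\le\cdots\le M_{k-1}$, and let $N\ge M_{k-1}$. Restrict each $x_i$ to $|x_i|<N^{iD}$ and replace it by its block of digits. There are at most $v=n^2D$ digits in all.

After collecting powers of $N$, an atom reads
$$\sum_{t=0}^{e}(\ell_t+b_t)N^t\ge0,$$
where each $\ell_t$ is a linear form in the digits. The $b_t$ and the coefficients of the $\ell_t$ are coefficients of powers of $M_k$ in the polynomials of $\varphi$, up to sign. They lie in $R_{k-1}$, and their values are bounded by $h=M_{k-1}^{2s}$. Let $C_0$ consist of $0$, $\pm1$ and the coefficients of all the $\ell_t$ with both signs. Then $|C_0|\le2n^2(s+1)+3$.

Define carries by $c_0=0$ and $c_{t+1}=\lfloor(\ell_t+b_t+c_t)/N\rfloor$. The atom is true exactly when $c_{e+1}\ge0$. Since $|\ell_t+b_t|\le(v+1)hN$ and $N\ge2$, induction gives $|c_t|\le2(v+1)h$. So the atom is equivalent to a finite disjunction of systems
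$$c_{t+1}N\le\ell_t+b_t+c_t\le(c_{t+1}+1)N-1\qquad(0\le t\le e).\tag{5}$$
There is one system for each sequence of integers within this bound that has $c_0=0$ and $c_{e+1}\ge0$.

In (5) the carries are constants. For our fixed $\mathbf M'$, we have thus obtained an ordinary Presburger formula in which $N$ is a free variable. Its length depends on $\mathbf M'$, but the coefficients of the digits always come from $C_0$. The constant terms and the coefficients of $N$ are bounded by $H_0=4(v+1)h$.

Apply Lemma 3.2 symbolically to $C_0$ and $H_0$, with $a=n$. Take $f=f_n$ and $Q=K$. Properties 1 and 2 follow. The height bound holds because $r=(v+1)^{2n}$ and $\Lambda$ has height at most $2rs|C_0|^r$. A polynomial of height $s'$ has at most $(s'+1)^k$ monomials, which gives the running time. □

**Theorem 4.1** *Every sentence of $\mathbf{PA}[k]$ is true a.e. or false a.e., and one algorithm decides which for all $k$. For fixed $k$, the problem is in $\mathbf{AEXP}_{k+2}$.*

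**Proof:** Put the sentence $\varphi$ in prenex form. If $k\ge1$, apply Lemmas 3.3 and 4.1. There are no free digits, and any two positive multiples of $Q$ are $\sim_f$-equivalent. Since $M_k$ is a.e. such a multiple, $\varphi$ and $\varphi_Q$ agree a.e.

Now $\varphi_Q$ is a sentence of **PA**$[k-1]$ with the same numbers of variables and atoms, and its heights satisfy a bound of the form (4). After $k$ substitutions we reach a Presburger sentence. This proves the first statement.

Let $L$ be the input length. We have $D=s\cdot\exp_2(cn)$, so the first substitution produces height $\exp_3(L^{O(1)})$. Each later substitution adds one exponential, because $n$ does not change. The final coefficients therefore have $\exp_{k+2}(L^{O(1)})$ bits, and are computed within a time bound of the same form.

By Lemma 3.3 with $W=2$, the variables of the final sentence can be restricted to $\exp_{k+2}(L^{O(1)})$ bits. This is also true when $k=0$. An alternating machine chooses them in order and evaluates the matrix, using at most $n$ alternations. □

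## 5 Complexity of QII

We first show that an implication can simulate any Boolean combination, without using a big-M.

**Lemma 5.1** *$\mathbf{PA}[k]$ reduces to QII$[k]$ in polynomial time.*

**Proof:** Put the sentence in prenex form. Over $\mathbb Z$, the negation of an atom is again an atom. Hence we may assume that the matrix is built from atoms $p\le0$ by binary $\wedge$ and $\vee$.

For each subformula $g$ of the matrix, append an existential variable $w_g$. Require $w_g\ge1$ at the root, and add the following clauses.

1. If $g$ is $p\le0$, add $(w_g\le0\vee p\le0)$.
2. If $g=g'\wedge g''$, add $(w_g\le0\vee w_{g'}\ge1)$ and $(w_g\le0\vee w_{g''}\ge1)$.
3. If $g=g'\vee g''$, add $(w_g\le0\vee w_{g'}\ge1\vee w_{g''}\ge1)$.

These clauses can be satisfied exactly when the matrix is true. Write them as $\bigwedge_i\bigvee_jp_{ij}\le0$. This is equivalent to
$$\forall\mathbf z\ \Big[\bigwedge_{i,j}z_i\le p_{ij}\ \rightarrow\ \bigwedge_iz_i\le0\Big],$$
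because the largest admissible value of $z_i$ is $\min_jp_{ij}$. □

A formula $\mu(c,x,y)$ is a *$(U,V)$-multiplier* if it has two properties:

- *Soundness:* $\mu(c,x,y)$ implies $y=cx$, for all integers $c,x,y$.
- *Completeness:* $\mu(c,x,cx)$ is true whenever $0\le c\le U$ and $0\le x\le V$.

The construction of Fischer and Rabin (1974) gives an $(\exp_2(n),\infty)$-multiplier in **PA**, in time polynomial in $n$. We recall it. The case $U=2$ is a disjunction. To pass from $U$ to $U^2$, guess $c=c_1c_2+c_3$ and check that $y=c_1(c_2x)+c_3x$. The four calls $\mu(\mathbf t_i)$ are merged into the single call $\forall\mathbf t\,(\bigvee_i\mathbf t=\mathbf t_i\rightarrow\mu(\mathbf t))$.

**Lemma 5.2** *In time $2^{O(k)}n^{O(1)}$ one can construct a formula of $\mathbf{PA}[k]$ that, for each integer $V_0\ge1$, is a.e. an $(\exp_{k+2}(n),V_0)$-multiplier.*

**Proof:** Let $\mu$ be a $(U,V)$-multiplier, and let $N$ be one of the $M_j$. Define
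$$\beta(u,i,p):=\exists q,w\ [\mu(i,q,w)\wedge u=q+Nw+p\wedge0\le p\le Ni].$$
This formula implies that $i\ge0$ and $p=u\bmod(1+iN)$. The converse is true for $0\le i\le U$ and $0\le u\le V$. Next, define $\mu'(c,x,y)$ as
$$\begin{aligned}\exists u,u',e\ \Big[&\beta(u,e,c)\wedge\beta(u',e,y)\wedge\forall i\ \Big(0\le i<e\rightarrow\exists p,p'\ \big(\beta(u,i,p)\wedge\beta(u',i,p')\\&\wedge\bigvee_{\varepsilon=0}^{2}\big(\beta(u,i+1,2p+\varepsilon)\wedge\beta(u',i+1,2p'+\varepsilon x)\big)\big)\Big)\Big].\end{aligned}$$

Suppose that $\mu'(c,x,y)$ is true, and let $p_i,p_i'$ be the residues of $u,u'$ modulo $1+iN$. Then $p_0=p_0'=0$, and induction gives $p_i'=p_ix$ for $i\le e$. So $\mu'$ is sound.

We claim that $\mu'$ is a $(2^U,V')$-multiplier, for $V'\ge1$, provided that
$$U!\mid N,\qquad N\ge2^UV',\qquad V\ge(1+UN)^U.\tag{6}$$
The moduli $1+iN$ with $1\le i\le U$ are pairwise coprime. Indeed, a prime that divides two of them does not divide $N$. It therefore divides the difference of their indices, and hence $U!$, which is a contradiction.

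Given $0\le c\le2^U$ and $0\le x\le V'$, take $e=U$, $p_i=\lfloor c/2^{U-i}\rfloor$ and $p_i'=p_ix$ for $1\le i\le U$. These numbers are at most $N$. The Chinese remainder theorem gives $u,u'\in[0,V]$ with these residues. This proves the claim.

Start with the Fischer–Rabin formula, and apply this step with $N=M_k,M_{k-1},\ldots,M_1$, in that order. At the step that uses $M_j$, take
$$U=U_j=\exp_{2+k-j}(n),\qquad V=V_j=(1+U_jM_j)^{U_j},\qquad V'=V_{j-1}.$$
The number $V_{j-1}$ depends only on earlier constants, so (6) is true a.e. Each step multiplies the number of symbols by a constant. □

**Theorem 5.1** *For fixed $k\ge0$, QII$[k]$ and $\mathbf{PA}[k]$ are* $\mathbf{AEXP}_{k+2}$**-complete**.

**Proof:** By Theorem 4.1 and Lemma 5.1, it suffices to show that **PA**$[k]$ is hard. Let $\mathcal L\in\mathbf{AEXP}_{k+2}$, and let $w$ be an input.

Lemma A.1 gives a formula $\delta_w(Z)$ of arithmetic with multiplication, whose quantifiers range over $[0,Z]$. If $w\notin\mathcal L$, it is false for every $Z$. If $w\in\mathcal L$, it is true for some $Z\le\exp_{k+3}(q)$, where $q$ is polynomial in $|w|$.

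Let $\mu$ be the formula of Lemma 5.2 for $n=q+2$, and let $U=\exp_{k+2}(n)$. Define $\sigma(u,x,y,z)$ as
$$\begin{aligned}z\ge0\ \wedge\ \forall c\in[1,u]\ \exists a,a',p,t,t',t''\ [&\mu(c,a,t)\wedge x=t+p\wedge\mu(p,y,t')\\&\wedge\mu(c,a',t'')\wedge z=t'+t''].\end{aligned}$$
By soundness, $\sigma$ implies that $z\equiv xy$ modulo every $c\in[1,u]$. Let $\rho(u,x,y,z)$ say that $z$ is the least integer that satisfies $\sigma$.

Let $\mathrm{Test}(u,Z)$ assert the following for all $x,y\in[0,Z]$ and all $z$:
$$\rho(u,x,0,z)\leftrightarrow z=0,\qquad y>0\rightarrow\big(\rho(u,x,y,z)\leftrightarrow\rho(u,x,y-1,z-x)\big).$$
By induction on $y$, the test succeeds exactly when $\rho$ defines multiplication on $[0,Z]^2$. The reduction outputs
$$\Phi_w:=\exists u,Z\ [\mathrm{Test}(u,Z)\wedge\delta_w^\rho(Z)],$$
where $\delta_w^\rho$ is $\delta_w$ with each atom $xy=z$ replaced by $\rho(u,x,y,z)$.

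If $\Phi_w$ is true at any $\mathbf M$, then $\delta_w(Z)$ is true for some $Z$, and so $w\in\mathcal L$.

Conversely, let $w\in\mathcal L$, with $Z$ as above. Take $u=U$ and $V_0=Z^2+1$. Almost everywhere, $\sigma(U,x,y,xy)$ is true for all $x,y\in[0,Z]$: choose $a=\lfloor x/c\rfloor$, $p=x\bmod c$ and $a'=ay$. We also have
$$Z^2<2^U\le\mathrm{lcm}(1,\ldots,U),$$
where the second inequality holds for all $U\ge7$ (Nair, 1982). Hence $xy$ is the least solution of $\sigma$. The test succeeds, and $\Phi_w$ holds. □

## 6 Complexity of QIP

Conjunctive sentences have a much smaller exponent than Lemma 3.3 provides. It is essential that the power of $H$ in the next lemma does not depend on $H$.

**Lemma 6.1** *Consider a sentence (2) with integer data and at most $n$ variables and rows. Let the universal ranges be arbitrary intervals. If all entries and finite endpoints have absolute value at most $H\ge2$, then the sentence has growth $H^{O(n^3)}$.*

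**Proof:** If a range is empty, or an earlier universal variable lies outside its range, then the matrix is true for all later moves. We may ignore these cases.

Let $\mathbf a_i$ be the $i$th column of $\mathbf A$. Let $W_i$ be the set of integer vectors $\mathbf w$ for which $Q_ix_i\ldots Q_nx_n\ \sum_{j\ge i}\mathbf a_jx_j\le\mathbf w$ is true. Thus $W_{n+1}$ consists of the nonnegative vectors, and
$$W_i=W_{i+1}+\mathbb Z\mathbf a_i\quad\text{if }Q_i=\exists,\qquad W_i=\bigcap_{y\in Y}(W_{i+1}+y\mathbf a_i)\quad\text{if }Q_i=\forall\text{ with range }Y.$$
Let $\mathbf G_i$ have as columns the unit vectors and the vectors $\pm\mathbf a_j$ for existential $j\ge i$. Let $S_i$ be the set of their nonnegative integer combinations. By induction, $W_i+S_i\subseteq W_i$.

Put $\gamma=3n(nH)^n$. Sensitivity gives the following fact.

(∗) If $\mathbf z\ge\mathbf 0$ is integral and $\mathbf w\in S_i$, then $\mathbf w=\mathbf G_i\mathbf z'$ for an integral $\mathbf z'\ge\mathbf 0$ with $\|\mathbf z'-\mathbf z\|\le\gamma(\|\mathbf w-\mathbf G_i\mathbf z\|+2)$.

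Let $E_i=\gamma^{6(n+1-i)}$. We prove two claims by downward induction.

- (a) Every element of $W_i$ lies in $\mathbf u+S_i$ for some $\mathbf u\in W_i$ with $\|\mathbf u\|\le E_i$.
- (b) For right-hand side $\mathbf w$, if $Q_ix_i$ has a witness or counterexample, it has one of absolute value at most $\gamma(\|\mathbf w\|+E_{i+1}+2)$.

Claim (a) is clear for $i=n+1$. For $i\le n$, write $E=E_{i+1}$ and $\mathbf G=\mathbf G_i$. There are three cases.

1. *$x_i$ is existential.* Every $\mathbf w\in W_i$ equals $\mathbf u+\mathbf G\mathbf z$ with $\mathbf u\in W_{i+1}$, $\|\mathbf u\|\le E$ and $\mathbf z\ge\mathbf 0$ integral. This proves (a). By (∗), applied to the zero vector, we may assume that $\|\mathbf z\|\le\gamma(\|\mathbf w\|+E+2)$. The net coefficient of $\mathbf a_i$ in $\mathbf G\mathbf z$ is a witness, which proves (b).

2. *$x_i$ is universal, $Y$ is unbounded in a direction $\varepsilon\in\{1,-1\}$, and $-\varepsilon\mathbf a_i\notin\mathrm{cone}(\mathbf G)$.* This cone is full-dimensional. So it has an integer facet normal $\boldsymbol\lambda$ with $\boldsymbol\lambda\mathbf G\ge\mathbf 0$, $\varepsilon\boldsymbol\lambda\mathbf a_i\ge1$ and $\|\boldsymbol\lambda\|_1\le\gamma$. If $\mathbf w-y\mathbf a_i\in W_{i+1}$ and $y$ has sign $\varepsilon$, then (a) for $i+1$ gives $|y|\le\gamma(\|\mathbf w\|+E)$. The next integer in direction $\varepsilon$ beyond this bound lies in $Y$ and is a counterexample. This proves (b), and (a) holds because $W_i$ is empty.

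3. *$x_i$ is universal, and Case 2 does not apply.* For each unbounded direction $\varepsilon$, Carathéodory's theorem and Cramer's rule give an integer $t\in[1,\gamma]$ with $-\varepsilon t\mathbf a_i\in S_{i+1}$. So if $y$ is not a counterexample, neither is $y+\varepsilon t$. We may therefore replace $Y$ by the nonempty set $Y^0=Y\cap[-2\gamma,2\gamma]$. This proves (b).

   Let $\mathbf w\in W_i$. For each $y\in Y^0$, write $\mathbf w=\mathbf u_y+y\mathbf a_i+\mathbf G\mathbf z_y$ with $\mathbf u_y\in W_{i+1}$, $\|\mathbf u_y\|\le E$ and $\mathbf z_y\ge\mathbf 0$ integral. Fix $y_0\in Y^0$. By (∗), we can choose every $\mathbf z_y$ within distance $\theta=\gamma(2E+4\gamma H+2)$ of $\mathbf z_{y_0}$.

   Let $\bar{\mathbf z}=\max(\mathbf z_{y_0}-\theta\mathbf 1,\mathbf 0)$, taken coordinatewise. Then $\mathbf z_y\ge\bar{\mathbf z}$ for all $y\in Y^0$, so $\mathbf u=\mathbf w-\mathbf G\bar{\mathbf z}$ lies in $W_i$. Moreover, $\|\mathbf u\|\le E+2\gamma H+3nH\theta\le\gamma^6E$. This proves (a).

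If the earlier variables are bounded by $B$, the current right-hand side has norm at most $\gamma B$. By (b), the sentence has growth $\gamma^{6n+2}=H^{O(n^3)}$. □

**Theorem 6.1** *For fixed $k\ge1$, QIP$[k]$, PQIP$[k]$ and UQIP$[k]$ are* $\mathbf{AEXP}_{k+1}$**-complete**.

**Proof:** Let $L$ be the input length. By Lemma 6.1 with $H=W^{2s}$, the input has exponent $D=O(sn^3)$. By (4), removing $M_k$ produces height only $\exp_2(L^{O(1)})$. We remove the other $k-1$ constants as in Theorem 4.1, at one exponential each. The final coefficients and moves have $\exp_{k+1}(L^{O(1)})$ bits. This proves membership.

For hardness, we reduce from **PA**$[k-1]$, which is $\mathbf{AEXP}_{k+1}$-hard by Theorem 5.1. Take a prenex sentence $\varphi$ whose matrix is built from atoms $p\le0$ by $\wedge$ and $\vee$.

Fix $\mathbf M'$. For all large $M_k$, Lemma 3.3 lets us restrict each $x_i$ to $[-M_k^i,M_k^i]$. For all large $M_k$, every atom also satisfies $|p|\le M_k^{n+1}$ on these ranges. We construct a program as follows.

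1. Keep the quantifier string. Use these intervals as the universal ranges, and add the existential bounds as constraints.
2. Append an existential variable $w_g$ with $0\le w_g\le1$ for each subformula $g$. Require $w_g=1$ at the root.
3. If $g$ is $p\le0$, add $p\le M_k^{n+1}(1-w_g)$.
4. If $g=g'\wedge g''$, add $w_g\le w_{g'}$ and $w_g\le w_{g''}$. If $g=g'\vee g''$, add $w_g\le w_{g'}+w_{g''}$.

For every $\mathbf M'$ and all large $M_k$, this QIP is equivalent to $\varphi$.

For the other two variants, replace each $\forall x\in[-B,B]$ by $\forall y\,\exists q\,\exists x$, and add the constraints $y=(2B+1)q+x$ and $-B\le x\le B$. The value of $y$ determines $x$. Every $x\in[-B,B]$ arises, whether $y$ ranges over $\mathbb Z$ or over the nonnegative integers. □

With one constant, divisibility is unnecessary. We obtain a corrected form of Theorems 4.1 and 5.1 of Wojciechowski et al. (2016).

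**Corollary 6.1** *Deciding whether a QIP, PQIP or UQIP with coefficients in $\mathbb Z[M]$ is true for all sufficiently large $M$ is* **PA-complete**.

**Proof:** For $k=1$, the reduction above uses only the size of $M$. For membership, Lemma 4.1 shows that truth has period $Q$ on $M\ge Q$, where $Q$ has $\exp_2(L^{O(1)})$ bits. Choose $M\in[Q,2Q)$ universally, and evaluate the sentence as in Theorem 4.1. □

The symbol $M$ cannot be dispensed with. With integer coefficients, Lemma 6.1 restricts every move to polynomially many bits. The problem is then in **PSPACE**, which is a proper subclass of $\mathbf{AEXP}_2$.

The class **Tower** consists of the problems decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$ (Schmitz, 2016).

**Corollary 6.2** *When $k$ is part of the input, the problems of Theorems 5.1 and 6.1 are* **Tower-complete** *under elementary reductions.*

**Proof:** The constants in Lemma 3.3 and in (4) do not depend on $k$. Hence the algorithm of Theorem 4.1 runs within a tower of linear height. For hardness, take $k=e(|w|)$. Lemma A.1 and all our reductions are uniform in $k$, and together they take time $2^{O(k)}|w|^{O(1)}$. □

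## 7 Constants That Are Only Large

We now show that the divisibility in (3) cannot be dropped. The proof adapts a device of Glivický and Pudlák (2017) and Bogart et al. (2019), which packs several scalars into the digits of one.

**Theorem 7.1** *Given a system $\mathbf A\mathbf x\le\mathbf b$ over $\mathbb Z[M_1,M_2]$, it is undecidable whether*
$$\exists t_1\ \forall M_1\ge t_1\ \exists t_2\ \forall M_2\ge t_2\ \exists\mathbf x\quad\mathbf A\mathbf x\le\mathbf b.$$

**Proof:** It is undecidable whether an integer polynomial $p(a_0,\ldots,a_{n-1})$ has a zero in the nonnegative integers (Matiyasevich, 1970). Let $e\ge1$ bound the degree of $p$, and let $B=M_1^e$. For any $x$, the constraints
$$M_2x=\sum_{i<n}B^ix^{[i]}+B^nq,\qquad0\le x^{[i]}\le B-1$$
have a unique solution. For $x=1$ they produce the $n$ lowest base-$B$ digits of $M_2$, which we call $a_0,\ldots,a_{n-1}$.

Suppose that all $a_i<M_1$, and that $x$ is a monomial in the $a_i$ of degree less than $e$. Then there are no carries, so $x^{[i]}=a_ix$. By chaining copies of these constraints, we obtain an affine expression $F$ that equals $p(\mathbf a)$ whenever all $a_i<M_1$. In every case $|F|\le PB$, where $P$ is the sum of the absolute values of the coefficients of $p$.

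Add the condition $F\ge1\vee F\le-1\vee\bigvee_ia_i\ge M_1$. All its terms are bounded, so 0/1 variables with the coefficient $(P+1)B$ express it exactly.

If $p$ has no zero, the system is feasible for all $M_1,M_2\ge2$. If $p(\mathbf a)=0$, it is infeasible whenever $M_1>\max_ia_i$ and $M_2\equiv\sum_ia_iB^i\pmod{B^n}$. □

## 8 Quantifier Elimination

We return to separated constants. Extend the language by the functions $x\mapsto\lfloor x/p\rfloor$, one for each $p\in R_k$ that is positive a.e. Remainders modulo $p$ are then terms. For $k=1$, the next theorem follows from (Mansutti and Starchak, 2025).

**Theorem 8.1** *For every formula of $\mathbf{PA}[k]$, there is a quantifier-free formula of the extended language that a.e. defines the same set.*

**Proof:** We use induction on $k$. Let $\varphi(\mathbf x)$ be given.

*Reduction to bounded arguments.* Apply Lemma 3.2 symbolically over $R_k$, with $N=0$. Almost everywhere, $\varphi$ is invariant under a symbolic frame $(C,H,T,m)$. Let $P=2Tm$. A *pattern* $\pi(\mathbf x)$ specifies, for each form $\ell$ with coefficients in $C$, whether $\ell\ge T$, $\ell\le-T$, or neither. There are finitely many patterns. Two tuples that have the same pattern and are congruent modulo $P$ are equivalent. Thus, a.e.,
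$$\varphi(\mathbf x)\iff\bigvee_\pi\big[\pi(\mathbf x)\wedge\varphi^\pi(\mathbf x\bmod P)\big].$$
Here $\varphi^\pi(\mathbf z)$ says that some tuple congruent to $\mathbf z$ modulo $P$ satisfies $\pi\wedge\varphi$.

If $k=0$, there are finitely many residues, and we are done. Otherwise, let $\psi$ be one of the $\varphi^\pi$. Choose an exponent $D$ for $\psi$ such that $P<M_k^D$ a.e. The base-$M_k$ digits of $\mathbf x\bmod P$ are terms. So it suffices to express $\psi(\mathrm{val}_{M_k}\mathbf d)$ for digit vectors $\mathbf d$.

*Removal of $M_k$.* Let $f=(C,H,T,m)$ and $Q$ now come from Lemma 4.1 for $\psi$, and let $v\ge1$ bound the length of $\mathbf d$. The *signature* $\mathrm{sig}_N(\mathbf d)$ consists of $\mathbf d\bmod m$ and, for each linear form $\ell(\mathbf d)$ with coefficients in $C$, the three numbers
$$\lfloor\ell(\mathbf d)/N\rfloor,\qquad\min(\rho,T),\qquad\min(N-\rho,T),\qquad\text{where }\rho=\ell(\mathbf d)\bmod N.$$
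For $N\ge T$, these numbers determine the truncation of $\ell(\mathbf d)+cN$ for every integer $c$. So equal signatures, in two bases that are positive multiples of $Q$, imply $\sim_f$-equivalence. By Lemma 4.1, they imply equal truth values of $\psi$.

Next, let $g=(C,vH,T,m)$. Suppose that $\mathbf d$ is a digit vector in base $N$ and that $(N,\mathbf d)\sim_g(N',\mathbf d')$. For $q=\lfloor\ell(\mathbf d)/N\rfloor$, both $\ell-qN$ and $\ell-(q+1)N$ are forms of $g$, and so are $\pm d_i-N$. Hence $\mathbf d'$ is a digit vector in base $N'$ with the same signature.

Let $Q'\in R_{k-1}$ be the product of $Q$ with the last two components of the symbolic frame $g^+$. Almost everywhere, $Q'$ divides $M_k$, and then $M_k\sim_{g^+}Q'$. By Lemma 3.1, every signature that occurs in base $M_k$ also occurs in base $Q'$. Therefore $\psi(\mathrm{val}_{M_k}\mathbf d)$ is a.e. equivalent to $\chi(\mathrm{sig}_{M_k}\mathbf d)$, where
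$$\chi(\boldsymbol\tau):=\exists\mathbf d'\ \big[\|\mathbf d'\|<Q'\wedge\mathrm{sig}_{Q'}(\mathbf d')=\boldsymbol\tau\wedge\psi_{Q'}(\mathrm{val}_{Q'}\mathbf d')\big].$$
This can be written in **PA**$[k-1]$, so it has a quantifier-free equivalent by induction. After a case distinction on the minima, the entries of $\mathrm{sig}_{M_k}(\mathbf d)$ are terms. □

The theory $LA_k$ of Glivický and Pudlák (2017) is Presburger Arithmetic on the nonnegative integers, with $k$ commuting scalar multiplications and full induction. Its extension $LA_k^\#$ requires that no scalar be definable from the others. A theory is *NIP* if every formula defines a family of sets of finite VC dimension. The following answers their existence question.

**Corollary 8.1** *For every finite $k\ge2$, the theory $LA_k^\#$ has a model whose first-order theory is decidable, model complete and NIP.*

**Proof:** Take an ultraproduct of the structures $(\mathbb N,0,1,+,\le,x\mapsto M_1x,\ldots,x\mapsto M_kx)$, over an ultrafilter that contains every set satisfying (3). Each factor satisfies $LA_k$, so the ultraproduct does too. By Theorem 4.1, its theory consists of the sentences that are true a.e., and is decidable. We pass between $\mathbb N$ and $\mathbb Z$ by relativizing quantifiers and by writing integers as differences.

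*Model completeness.* The equation $z=\lfloor x/p\rfloor$ means $pz\le x<pz+p$. By Theorem 8.1, every formula is therefore equivalent to an existential one.

*NIP.* Call an inequality $t(\mathbf x)\le t'(\mathbf y)$ between terms a *comparison*. Every term in $(\mathbf x,\mathbf y)$ has the shape $t(\mathbf x)+t'(\mathbf y)$ in each of finitely many cases, and the cases are defined by comparisons. This follows by induction on terms. Indeed, $\lfloor(t+t')/p\rfloor$ equals $\lfloor t/p\rfloor+\lfloor t'/p\rfloor$, plus one exactly when $t\bmod p\ge p-(t'\bmod p)$.

So every formula $\varphi(\mathbf x;\mathbf y)$ is a Boolean combination of some number $c$ of comparisons. As $\mathbf y$ varies, it cuts at most $(e+1)^c$ subsets out of any $e$ points. Hence its VC dimension is finite.

*Undefinability.* Let $\theta(x,y,\mathbf z)$ be a formula that does not mention $M_i$. It is a.e. invariant under a symbolic frame $(C,H,T,m)$ in which $C$ does not involve $M_i$. Suppose that, at such an $\mathbf M$ and for some $\mathbf z$, it defines $y=M_ix$.

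Then $(x,M_ix,\mathbf z)$ and $(x,M_ix+m,\mathbf z)$ are inequivalent for all $x\ge0$. Some form $ax+by+\mathbf c\mathbf z$ must separate them for infinitely many $x$. This forces $b\ne0$ and $a+bM_i=0$ at $\mathbf M$. But $a+bM_i$ is one of finitely many nonzero polynomials, so a.e. this does not happen. □

## 9 Conclusion

Linear integer arithmetic remains decidable with any number of separated big-M coefficients, and each coefficient adds one exponential to its complexity. A conjunctive program with $k\ge1$ such coefficients is exactly as hard as an arbitrary sentence with $k-1$. Without divisibility, decidability is lost at two coefficients.

Several questions remain. We have not classified QIP$[k]$ or QII$[k]$ for a fixed number of quantifier alternations. In particular, we do not know whether Integer Programming with two separated big-Ms is in **NP**. Glivický and Pudlák also ask for a characterization of all model complete or NIP models of $LA_k^\#$, which our construction does not provide.

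## A Bounded Arithmetic

We use the following classical fact. Every relation on $\mathbb N$ that is decidable in linear time from binary inputs is definable in $(\mathbb N,+,\cdot,\le)$ by a formula with bounded quantifiers (Bennett, 1962; Wrathall, 1978; see Hájek and Pudlák, 1993, Chapter V). The relation $y=2^x$ is one example.

**Lemma A.1** *Let $\mathcal L\in\mathbf{AEXP}_j$, with $j\ge1$. From a word $w$ one can construct in polynomial time a formula $\delta_w(Z)$ whose quantifiers range over $[0,Z]$ and whose only nonlinear atoms are $xy=z$. If $w\notin\mathcal L$, it is false for all $Z$. If $w\in\mathcal L$, it is true for some $Z\le\exp_{j+1}(|w|^{O(1)})$. The construction is uniform in $j$, and takes time polynomial in $|w|+j$.*

**Proof:** Let the machine have binary branching, run in time $T=\exp_j(p)$, and use $p=|w|^{O(1)}$ alternating phases, the first of them existential. Let $X=2^T$. Numbers $y_1,\ldots,y_p<X$ determine a run, in which phase $i$ follows the bits of $y_i$. The word $w$ is accepted exactly when $\exists y_1\forall y_2\ldots$ this run accepts.

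Code $w$ as a number, and put $y=\sum_iy_iX^{i-1}$. Let $R(w,T,y,P)$ say that a fixed deterministic simulator verifies, within $\log_2P$ steps, that the run accepts. This relation is decidable in linear time. It is never true of a rejecting run. It is true of every accepting run once $\log_2P$ exceeds a fixed polynomial in $pT+|w|$.

Fix bounded formulas for $R$ and for exponentiation. There is a constant $e$ such that, on arguments at most $P\ge2$, they involve only numbers up to $P^e$. Let $\delta_w(Z)$ assert that there are $P\ge2$, $X$ and $t_0,\ldots,t_j$ satisfying the following conditions.

1. $P^e\le Z$, and $w$, $X^p$ and all the $t_i$ are at most $P$.
2. $t_0=p$, $t_{i+1}=2^{t_i}$ for $i<j$, and $X=2^{t_j}$.
3. $\exists y_1<X\ \forall y_2<X\ \ldots\ R(w,t_j,\sum_iy_iX^{i-1},P)$.

Intermediate values are named by additional variables, and Condition 1 keeps all of them in $[0,Z]$. The formula can be true only if $w\in\mathcal L$. In that case it is true for some $Z\le2^{(pT+|w|)^{O(1)}}$. □
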